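# Implicit Regularization of Bregman Proximal Point Algorithm with Output Divergences on Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman proximal point algorithm (BPPA) with the KL divergence between predictions is iterated self-distillation. Li et al. (2021) analyzed BPPA for linear classifiers and divergences on the parameters, and left open both output divergences and nonlinear networks. We treat the two together. The network may be any semialgebraic, locally Lipschitz, multiclass model that can fit arbitrary training logits. It need not be smooth or homogeneous. Suppose each proximal step returns a minimizer nearest to the current weights. For almost every teacher, we prove that the weights grow as a rational power of $\log(1/\text{loss})$ and converge in direction. The problem being solved implicitly is minimum-norm interpolation with asymptotically *equal* margins, which can be far from margin maximization. On wide ReLU networks of any depth, loss-normalized stepsizes attain an explicit fraction of the *global* optimum of this problem from every teacher, while the least-squares divergence with the same stepsize rule can lose a factor of order $\sqrt n$ on $n$ samples. Finally, for ReLU networks with linearly independent inputs, we prove directional convergence to a stationary point of the same problem when every proximal step is solved by gradient flow.

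## 1 Introduction

Given a loss $\mathcal L$, a divergence $D$ and stepsizes $\eta_t>0$, BPPA iterates

$$\theta_{t+1}\in\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\frac1{2\eta_t}D(\theta,\theta_t).\tag{1}$$

In deep learning, $D$ usually compares predictions. With the KL divergence, one step trains a student on the labels and on the soft predictions of its teacher, and the student then becomes the next teacher (Furlanello et al., 2018).

Li et al. (2021) asked which solution BPPA selects and how the divergence affects it. For linear classifiers, they proved that BPPA attains a fraction of the maximal margin determined by the condition number of the divergence. Their experiments went further than this theory. On deep networks, repeated KL steps kept improving the model, while least-squares steps had almost no effect. They named output divergences and nonlinear networks as the two directions left open.

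Later work on mirror descent has kept the divergence on the parameters (Sun et al., 2023; Pesme et al., 2024; Jacobs and Montúfar, 2026). For gradient methods, margin maximization and directional convergence are known on homogeneous networks (Lyu and Li, 2020; Ji and Telgarsky, 2020) and nearly homogeneous ones (Cai et al., 2025). Self-distillation has been analyzed for kernel regression (Mobahi et al., 2020) and for particular data models (Allen-Zhu and Li, 2023).

The closest result we know is due to Kerekes et al. (2021). They show that natural gradient flow makes the logits grow along the label vector as long as the Jacobian has full rank, and they identify the limit of a linear model with the least-squares solution. For a nonlinear network, the training logits determine neither the weights nor the predictions on new inputs. This leaves two questions.

> **Q1:** Do the weights produced by BPPA with an output divergence converge in direction, and which problem do they solve?

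> **Q2:** How good is the solution, and how does it depend on the divergence and on the solver used for (1)?

Our answers are as follows.

First, we prove directional convergence for general semialgebraic networks when (1) selects a nearest minimizer. We assume no homogeneity, rank condition or bound on the trajectory, and the teacher need not separate the data. For homogeneous networks satisfying a constraint qualification, which is generic for binary ReLU networks, the limit is a KKT point of the *uniform-margin problem*: minimize the norm subject to all margins being equal to one.

Second, for wide ReLU networks we obtain a guarantee relative to the global optimum of that problem. We also construct instances on which KL steps improve the margin by a factor of order $\sqrt n$, while least-squares steps and gradient descent never change the classifier.

Third, for ReLU networks with linearly independent inputs, we replace the nearest minimizer by warm-started gradient flow. With a small constant stepsize, this solver reaches a global minimizer of every subproblem, and the outer iterates again converge in direction to a stationary point of the uniform-margin problem.

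Section 2 gives the setup. Section 3 treats BPPA with nearest minimizers, Section 4 treats its gradient flow implementation, and Section 5 concludes. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $\partial$ for the Clarke subdifferential, and $E(\xi)=\|\xi\|^2/2$. Positive constants $c,C$ may change from line to line.

## 2 Problem Setup

Let $\{(x_i,y_i)\}_{i=1}^n$ be a dataset with labels in $\{1,\dots,K\}$. A network with weights $\theta\in\mathbb R^d$ has logits $f(x;\theta)\in\mathbb R^K$ and predictions $p_i(\theta)=\operatorname{softmax}f(x_i;\theta)$. We take

$$\mathcal L(\theta)=-\frac1n\sum_i\log p_{iy_i}(\theta),\qquad D_{\rm KL}(\theta,\theta')=\frac1n\sum_i{\rm KL}\big(p_i(\theta')\,\|\,p_i(\theta)\big).$$

The margins $q_{ic}(\theta)=f_{y_i}(x_i;\theta)-f_c(x_i;\theta)$, $c\ne y_i$, form a map $q:\mathbb R^d\to\mathbb R^N$ with $N=n(K-1)$. A *binary* network has a scalar output and labels $\pm1$. In that case $q_i=y_if(x_i;\theta)$, and the loss of sample $i$ is $\ell(q_i)$ with $\ell(z)=\log(1+e^{-z})$.

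**Condition 1.** The map $q$ is semialgebraic, locally Lipschitz and onto $\mathbb R^N$.

The first two requirements allow piecewise polynomial activations, biases, convolutions, max pooling, residual connections and layer normalization with a positive stabilizing constant. The third expresses overparameterization.

By a *ReLU network of depth* $k\ge2$ we mean the special case $f(x;\theta)=W_k[\cdots[W_1x]_+\cdots]_+$. It is $k$-homogeneous: $q(r\theta)=r^kq(\theta)$ for $r>0$.

Since $D_{\rm KL}$ sees only the training outputs, (1) has many minimizers. We select one that moves the weights least.

> **Algorithm 1** (BPPA with an output divergence).
> **Input:** teacher $\theta_0$, stepsizes $\{\eta_t\}$.
> For $t=0,1,\dots$, let $\theta_{t+1}$ be any minimizer in (1) nearest to $\theta_t$.

This is the selection obtained by adding $\lambda\|\theta-\theta_t\|^2$ to (1) and letting $\lambda\downarrow0$. Unless stated otherwise, $D=D_{\rm KL}$.

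The outputs can be computed exactly. Up to a positive factor and an additive constant, the $i$-th summand of (1) is the cross-entropy against the soft label $(p_i(\theta_t)+2\eta_te_{y_i})/(1+2\eta_t)$. Under Condition 1 these labels can all be matched. Put

$$T_t=\sum_{s<t}\log(1+2\eta_s),\qquad b_{ic}(T)=T-\log p_{ic}(\theta_0)+\log\Big(1-e^{-T}\big(1-p_{iy_i}(\theta_0)\big)\Big).$$

By induction,

$$\theta_{t+1}\text{ is a point of }M_{T_{t+1}}\text{ nearest to }\theta_t,\qquad M_T:=\{\theta:q(\theta)=b(T)\}.\tag{2}$$

In particular $b(T)=T\mathbf 1+O(1)$ and $T_t=\log(1/\mathcal L(\theta_t))+O(1)$. What remains to be understood is the motion of the weights through the nonconvex sets $M_T$.

**Definition 1 (KKT Residual).** Let $\mathcal P(\theta)$ be the set of pairs $(\nu,v)$ with $\nu\in\mathbb R^N$ and $v\in\sum_j\nu_j\partial q_j(\theta)$, and let $\mathcal N(\theta)$ be the set of all such $v$. Define

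$$\operatorname{res}(\theta)=\operatorname{dist}(\theta,\mathcal N(\theta))/\|\theta\|,\qquad\operatorname{res}(0)=0.$$

The inclusion $\theta\in\mathcal N(\theta)$ is the KKT condition for minimizing the norm among all weights with the same margins as $\theta$.

**Definition 2 (Uniform-Margin Problem).** For a $k$-homogeneous network, the normalized margin is $\gamma(\theta)=\min_jq_j(\theta)/\|\theta\|^k$. The uniform-margin problem is

$$\min_\xi\ \tfrac12\|\xi\|^2\quad\text{subject to}\quad q(\xi)=\mathbf 1.\tag{U}$$

The usual max-margin problem has the constraint $q(\xi)\ge\mathbf 1$ instead.

## 3 Algorithmic Regularization of BPPA with Output Divergences

Our main theorem covers constant stepsizes and the rules $\eta_t=\mathcal L(\theta_t)^{-\alpha}$, $\alpha>0$, among others.

**Theorem 1 (General Networks).** *Assume Condition 1. Outside a Lebesgue-null set of teacher predictions $(p_i(\theta_0))_{i\le n}$, every run of Algorithm 1 with $\sum_t\eta_t=\infty$ and $\sup_{t\ge1}T_{t+1}/T_t<\infty$ has the following properties.*

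*(1) There are a rational $\kappa>0$, a vector $\xi\ne0$ and $a>0$ such that*

$$\|T_t^{-\kappa}\theta_t-\xi\|=O\big((\log T_t)^{-a}\big).$$

*In particular, $\theta_t/\|\theta_t\|$ converges.*

*(2) The KKT residuals satisfy*

$$\sum_{t\ge1}\log(T_{t+1}/T_t)\operatorname{res}(\theta_{t+1})<\infty.$$

*Hence they tend to zero along a subsequence, and along the whole sequence if $\liminf_tT_{t+1}/T_t>1$.*

The objective in (1) contains no weight penalty, so the source of the regularization deserves comment. After division by $T_t^\kappa$, the projection (2) becomes exactly a proximal step for the squared norm on a rescaled constraint set. The growth of the logits therefore acts as weight decay. Boursier et al. (2025) describe a related norm descent on a smooth interpolation manifold, driven by explicit weight decay.

Without homogeneity, the right $\kappa$ is not given in advance. We show that the sets $M_T$ obey an asymptotic Euler identity at every rational scale, and that nearly stationary points occur at only finitely many scales. A trajectory avoiding all those scales would have to grow more slowly than its own growth exponent.

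The idea of finitely many characteristic exponents comes from the proof of Thom's gradient conjecture (Kurdyka, Mostowski and Parusiński, 2000). Versions at infinity are due to Grandjean (2007) and Do et al. (2026). Those results concern gradient curves, whereas (2) is the catching-up scheme of Moreau (1977). Our speed estimates follow ideas of Daniilidis and Drusvyatskiy (2017) for bounded sweeping processes.

For homogeneous networks the limit can be described directly.

**Corollary 1.** *In Theorem 1, suppose that $q$ is $k$-homogeneous and that*

$$\|\nu\|\le C\|\theta\|\|v\|\quad\text{whenever $q(\theta)$ is in a fixed neighborhood of $\mathbf 1$ and }(\nu,v)\in\mathcal P(\theta).\tag{CQ}$$

*Then $\kappa=1/k$, and $\xi$ is a KKT point of (U). For binary ReLU networks, (CQ) holds if the inputs are linearly independent. It also holds for any inputs satisfying Condition 1 after almost every rescaling $x_i\mapsto c_ix_i$, $c_i>0$.*

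We next use stepsizes normalized by the loss, as proposed by Li et al. (2021) for linear models. For ReLU networks of depth $k$, let $\gamma_\star$ be the supremum of $\|\xi\|^{-k}$ over the feasible points of (U) *of all widths*.

**Theorem 2 (Varying Stepsize BPPA).** *Suppose ReLU networks of depth $k$ satisfy Condition 1 at some width. Let $\eta_t=\mathcal L(\theta_t)^{-\alpha}$ with $\alpha>0$, and let $\epsilon\in(0,1)$. There is $m_\star$, depending only on the data, $k$, $\alpha$ and $\epsilon$, such that for every width $m\ge m_\star$ and every teacher, Algorithm 1 satisfies*

$$\liminf_{t\to\infty}\gamma(\theta_t)\ \ge\ (1-\epsilon)\,\frac{\big((1+\alpha)^{1/k}-1\big)^k}{\alpha}\,\gamma_\star.$$

The fraction does not depend on the data or the teacher, and it tends to $1-\epsilon$ as $\alpha\to\infty$. The theorem uses exact nonconvex projections, so it does not provide an efficient algorithm for (U).

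The divergence matters for this guarantee. For binary networks, let $D_{\rm LS}(\theta,\theta')=\frac1{2n}\sum_i(f(x_i;\theta)-f(x_i;\theta'))^2$.

**Proposition 1 (Dependence on the Divergence).** *For every $n\ge2$ there is a binary dataset of size $n$ with the following property. For every $m\ge n$ there is a two-layer ReLU teacher of width $m$ with $0<\gamma(\theta_0)\le3\gamma_\star/\sqrt n$, such that both gradient descent on $\mathcal L$ and Algorithm 1 with $D_{\rm LS}$ and $\eta_t=1/\mathcal L(\theta_t)$ stay on the ray through $\theta_0$. For large $m$, the same teacher and stepsize rule with $D_{\rm KL}$ give $\liminf_t\gamma(\theta_t)\ge\gamma_\star/6$.*

The cause is the effective length of a step. A KL step raises every margin by at least $\log(1+2\eta)$. A least-squares step raises $q_i$ by at most $2\eta e^{-q_i}$, which is negligible for a confident teacher unless $\eta$ is very large. This is consistent with the experiments of Li et al. (2021), although we prove nothing about test accuracy.

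**Remark (The benchmark cannot be the maximal margin).** Take $x_1=(1,0)$ and $x_2=(2,\delta)$, both labeled $+1$. A feasible ReLU network in (U) has $f(x_1)=1$ and $f(x_2/2)=1/2$, so its Lipschitz constant is at least $1/\delta$. That constant is at most $(\|\xi\|^2/k)^{k/2}$, whence $\gamma_\star\le\delta k^{-k/2}$. A single path of unit weights reading the first coordinate has normalized margin $k^{-k/2}$. Thus self-distillation retains no fixed fraction of the maximal margin.

## 4 Algorithmic Regularization of BPPA Implemented by Gradient Flow

We now remove the projection oracle.

> **Algorithm 2** (BPPA by gradient flow).
> **Input:** teacher $\theta_0$, stepsize $\eta$.
> For $t=0,1,\dots$, run the Clarke subgradient flow of the objective in (1) from $\theta_t$, and let $\theta_{t+1}$ be its limit.

**Theorem 3 (Constant Stepsize BPPA by Gradient Flow).** *Consider a binary ReLU network of any depth $k$ and any widths. Suppose the inputs are linearly independent and $q_i(\theta_0)>0$ for all $i$. There is $\bar\eta>0$ such that, for every $\eta\le\bar\eta$, every run of Algorithm 2 has the following properties.*

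*(1) Each inner flow converges to a global minimizer of its subproblem. Hence $\mathcal L(\theta_t)=O((1+2\eta)^{-t})$.*

*(2) The sequence $T_t^{-1/k}\theta_t$ converges to a point $\xi$ with*

$$q(\xi)=\mathbf 1,\qquad\xi=\sum_i(\lambda_i^+g_i^+-\lambda_i^-g_i^-),\qquad\lambda_i^\pm\ge0,\quad g_i^\pm\in\partial q_i(\xi).$$

These are the KKT conditions of (U) with each equality written as two inequalities. They coincide with those of Corollary 1 when $q$ is continuously differentiable near $\xi$, and can be weaker at kinks.

An inner flow may cross many kinks while its residuals change sign. Its displacement then need not approximate a projection, even to first order, so Theorem 3 requires a separate argument. We project the whole trajectory onto the strata of the feasible set of (U), following the strategy developed for the subgradient method by Lai and Song (2025) and Chzhen and Schechtman (2026).

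## 5 Conclusion and Future Direction

BPPA with the KL divergence on outputs equalizes the normalized margins and drives the weights toward stationary minimum-norm interpolants. With loss-normalized stepsizes on wide ReLU networks, it comes within an explicit factor of the global optimum.

Two questions remain. Theorem 1 uses polynomial growth estimates, so it does not cover softmax attention or exponential activations. Theorem 3 uses linear independence to keep the inner flows away from singular points, and we do not know what Algorithm 2 selects when an inner flow stalls.

## A Tools from Semialgebraic Geometry and Nonsmooth Analysis

We use the following standard facts (Bochnak et al., 1998; van den Dries and Miller, 1996).

- **(S1)** Sets defined by first-order formulas from semialgebraic data are semialgebraic. This includes the graphs of $\partial q_j$ and $\mathcal P$. Semialgebraic selections and finite $C^2$ cell decompositions exist. A semialgebraic set has null boundary, and a semialgebraic map is $C^1$ off a closed null set.
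- **(S2)** A semialgebraic function of one variable has a Puiseux expansion in rational powers at infinity and on each side of every point. It can be differentiated termwise. A continuous semialgebraic function on $\mathbb R^d$ grows at most polynomially.
- **(S3)** The curves $y$ of a semialgebraic family contained in a fixed ball have uniformly bounded length $\int\|y'\|$.
- **(S4)** If $F$ is continuous and semialgebraic on a compact set, with zero set $X\neq\emptyset$, then $\operatorname{dist}(\cdot,X)\le C\|F\|^a$ for some $a>0$.

We also use three facts about a semialgebraic, locally Lipschitz map $q$.

- **(N1)** *Chain rule* (Davis et al., 2020, Theorem 5.8). Along an absolutely continuous curve $\theta(\cdot)$, at almost every time, $\langle v,\theta'\rangle=\langle\nu,(q\circ\theta)'\rangle$ for all $(\nu,v)\in\mathcal P(\theta)$. For a semialgebraic curve there are finitely many exceptional times.
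- **(N2)** *Projection formula* (Bolte et al., 2007). A semialgebraic set on which $q$ is constant has a finite semialgebraic $C^2$ stratification such that each $\partial q_j(y)$ is orthogonal to the stratum through $y$.
- **(N3)** *Regular points* (Clarke, 1983, Theorem 6.1.1; Rockafellar and Wets, 1998, Theorem 9.43). Suppose $(\nu,0)\in\mathcal P(\theta)$ forces $\nu=0$. Then $q$ maps neighborhoods of $\theta$ onto neighborhoods of $q(\theta)$. If $\theta$ locally minimizes a locally Lipschitz $F$ on a level set of $q$, then $\partial F(\theta)$ meets $\mathcal N(\theta)$. Semialgebraicity is not needed here.

The first lemma is a version of the inequality of Kurdyka (1998) for moving sets.

**Lemma 1.** *Let $(Y_T)_{T\ge1}$ be a semialgebraic family of subsets of $\{\|y\|\le B\}$, and let $u(y,T)\ge0$ be semialgebraic. Suppose $|\langle y,y'\rangle|\le u(y,T)\|y'\|$ almost everywhere along every semialgebraic curve in $Y_T$. Then there are a finite nonempty set $V$ and constants $\vartheta\in[1/2,1)$, $a>0$, $C$ such that*

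$$\operatorname{dist}(E(y),V)^\vartheta\le C\big(u(y,T)+T^{-a}\big)\qquad\text{for all }y\in Y_T.$$

*Proof.* For $z\in[0,B^2/2]$, let $\psi(z,T)$ be the minimum of $1$ and $\inf\{u(y,T):y\in Y_T,\ E(y)=z\}$. Where $\psi<1$, select $y(z,T)\in Y_T$ semialgebraically with $E(y)=z$ and $u\le\psi+1/T$. Differentiating $E(y)=z$ gives $1\le(\psi+1/T)\|\partial_zy\|$. By (S3), $\int dz/(\psi+1/T)$ is bounded uniformly in $T$.

The limit $\psi_\infty(z)=\lim_{T\to\infty}\psi(z,T)$ exists and is semialgebraic, and $1/\psi_\infty$ is integrable by Fatou's lemma. Off the finitely many zeros of $\psi_\infty$, select a semialgebraic $\bar T(z)$ such that $\psi(z,T)\ge\psi_\infty(z)/2$ for $T>\bar T(z)$.

Let $V$ consist of these zeros, the two endpoints, and the discontinuities of $\psi_\infty$ and $\bar T$. By (S2), $\psi_\infty\ge c\operatorname{dist}(\cdot,V)^\vartheta$ and $\bar T\le C\operatorname{dist}(\cdot,V)^{-Q}$ for some $\vartheta,Q>0$. Integrability lets us take $\vartheta\in[1/2,1)$. If $T>\bar T(E(y))$, the first bound gives the claim. Otherwise the second gives $\operatorname{dist}(E(y),V)\le CT^{-1/Q}$. ∎

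The second lemma is a nonsmooth form of the Sard theorem of Kurdyka, Orro and Simon (2000).

**Lemma 2.** *Under Condition 1 there is a semialgebraic $\Gamma:\mathbb R^N\to[0,\infty)$, positive almost everywhere, such that $\Gamma(q(\theta))\|\nu\|_\infty\le(1+\|\theta\|)\|v\|$ for all $\theta$ and all $(\nu,v)\in\mathcal P(\theta)$.*

*Proof.* Take $\Gamma=\min_j\Gamma_j$, where

$$\Gamma_j(z)=\inf\{(1+\|\theta\|)\|v\|:\ q(\theta)=z,\ (\nu,v)\in\mathcal P(\theta),\ \nu_j=1\}.$$

If the zero set of $\Gamma_j$ is not null, it contains a segment $\{z+se_j:s\in I\}$. For $s\in I$ and $R\ge1$, select semialgebraically a point $\theta(s,R)$ with $q(\theta)=z+se_j$ that admits a pair with $\nu_j=1$ and $(1+\|\theta\|)\|v\|\le1/R$.

By cell decomposition, on some half-strip $[s_0,s_1]\times[R_0,\infty)$ this map is $C^1$ and one fixed coordinate $\theta_l$ maximizes $|\partial_s\theta_l|$. By (N1), $1=\langle v,\partial_s\theta\rangle$ for almost every $s$. So $\|\partial_s\theta\|\ge R(1+\|\theta\|)$ throughout the half-strip, and $|\partial_s\operatorname{arsinh}\theta_l|\ge R/\sqrt d$.

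It follows that $\operatorname{arsinh}\theta_l$ changes by at least $cR$ between $s_0$ and $s_1$. By (S2) this change is $O(\log R)$, a contradiction. ∎

## B Proofs in Section 3

Since $q$ grows at most polynomially, $\|\theta\|\ge T^{c}$ whenever $q(\theta)=T\mathbf 1+O(1)$ and $T$ is large. The next lemma collects the geometry of $M_T$. Part (c) is the asymptotic Euler identity.

**Lemma 3.** *For almost all teacher predictions there are $A>0$ and rationals $\kappa_1,\dots,\kappa_J$ such that each statement below holds for all sufficiently large $T$, all $\theta\in M_T$ and all $(\nu,v)\in\mathcal P(\theta)$.*

*(a) $\|\nu\|\le T^A\|\theta\|\|v\|$.*

*(b) $|\langle\nu,b'(T)\rangle|\le A\|\theta\|\|v\|/T$. Given rationals $0<\mu<\mu'$, one may replace $A$ by $\mu'$ when $\|\theta\|\le T^\mu$.*

*(c) Given a rational $\kappa>0$ and an integer $B$, there is $a>0$ such that $\|\theta\|\le BT^\kappa$ implies*

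$$\Big|\langle\nu,b'(T)\rangle-\frac\kappa T\langle v,\theta\rangle\Big|\le T^{\kappa-1-a}\|v\|.$$

*(d) Given such $\kappa$ and $B$, there are $V,\vartheta,a,C$ as in Lemma 1 such that, for $\zeta=T^{-\kappa}\theta$ with $\|\zeta\|\le B$,*

$$\operatorname{dist}(E(\zeta),V)^\vartheta\le C\big(\operatorname{dist}(\zeta,\mathcal N(\theta))+T^{-a}\big).$$

*(e) If $\operatorname{res}(\theta)\le1/2$, then $A^{-1}\le\|\theta\|/T^{\kappa_j}\le A$ for some $j$.*

*The constants in (c) and (d) do not depend on $T$ or $\theta$.*

*Proof.* We first replace $b(T)$ by a straight line $\beta+T\mathbf 1$.

(a) By Lemma 2 and Fubini's theorem, for almost every $\beta$ the line meets $\{\Gamma=0\}$ in a null, hence finite, set. Apply (S2) to $\Gamma(\beta+T\mathbf 1)$.

(b) Let $s(T)$ be the supremum of $|\langle\nu,\mathbf 1\rangle|/\|\theta\|$ over the admissible $\theta$ and the pairs with $\|v\|\le1$, or zero if there are none. It is finite by (a). Unless $s$ eventually vanishes, select a semialgebraic curve $\theta(T)$ attaining it up to a factor $1+1/T$. By (N1), $\langle\nu,\mathbf 1\rangle=\langle v,\theta'\rangle$. By (S2), $\|\theta'\|/\|\theta\|=(\kappa_0+o(1))/T$, where $\kappa_0>0$ is the growth exponent of the curve. Under the restriction $\|\theta\|\le T^\mu$ we have $\kappa_0\le\mu$.

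(c) In the same way, select a curve nearly maximizing the left side over $\|\theta\|\le BT^\kappa$ and $\|v\|\le1$. Along it the left side equals $T^\kappa|\langle v,(T^{-\kappa}\theta)'\rangle|$. The curve $T^{-\kappa}\theta(T)$ is bounded, so by (S2) its derivative is $O(T^{-1-2a})$ for some $a>0$.

(d) Apply Lemma 1 with $u=\operatorname{dist}(\zeta,\mathcal N(T^\kappa\zeta))$. Its hypothesis holds because, by (N1), curves in a level set of $q$ are orthogonal to $\mathcal N$ almost everywhere.

(e) Let $\mathcal R_T$ be the set of norms of the points of the level set with $\operatorname{res}\le1/2$. Select such a point $\theta(T,r)$ of norm $r$ semialgebraically. By (N1), $r=\langle\theta,\partial_r\theta\rangle\le\frac r2\|\partial_r\theta\|$ for almost every $r\in\mathcal R_T$. Hence $\|\partial_r(\theta/r)\|\ge1/r$, and (S3) gives $\int_{\mathcal R_T}dr/r\le C$.

For large $T$, the set $\mathcal R_T$ is a union of finitely many points and intervals with endpoints semialgebraic in $T$. The integral bound shows that the endpoints of each interval are positive, finite and within a constant factor of each other. By (S2), each is asymptotic to a multiple of a rational power of $T$.

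It remains to pass from lines to $b(T)$. All constants and thresholds above, except the elements of $V$, can be taken rational. For each statement and each choice of these rationals and of $|V|$, the set of $\beta$ for which the statement holds is semialgebraic. For (d), select $V(\beta)$ semialgebraically on this set. Discard the boundaries of these countably many sets, and the closed null sets off which the selections are $C^1$. For every remaining $\beta$, each statement holds with the same constants for all offsets near $\beta$, and $V$ is Lipschitz near $\beta$.

Now write $b(T)=\beta(T)+T\mathbf 1$ and $\beta_{ic}=-\log p_{ic}(\theta_0)$. Null sets of $\beta$ correspond to null sets of predictions. Both $\beta(T)-\beta$ and $\beta'(T)$ are $O(e^{-T})$. Thus the statements apply to the offset $\beta(T)$ for large $T$. Replacing $V(\beta(T))$ by $V(\beta)$ costs $O(e^{-\vartheta T})$ in (d). By (a), replacing $\mathbf 1$ by $b'(T)$ costs $O(e^{-T}T^A)\|\theta\|\|v\|$ in (b) and (c). These errors are absorbed by increasing $A$ and $C$, decreasing $a$, and starting from a smaller $\mu'$. ∎

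**Lemma 4.** *Assume the conclusions of Lemma 3. Let $\kappa\ge0$ be rational, let $T$ be large, and let $\theta\in M_T$. The function $\phi(S)=\operatorname{dist}(T^{-\kappa}\theta,S^{-\kappa}M_S)$ is continuous on $[T,\infty)$ and $C^1$ off a finite set. Off that set, if $\theta_S\in M_S$ attains the distance, there is $(\nu,v)\in\mathcal P(\theta_S)$ with $\|v\|\le1$ and*

$$\phi'(S)=S^{-\kappa}\Big(\langle\nu,b'(S)\rangle-\frac\kappa S\langle v,\theta_S\rangle\Big).$$

*Proof.* Continuity of $q$ gives lower semicontinuity of $\phi$. Lemma 3(a) and the openness in (N3) give upper semicontinuity. The function $\phi$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). It is therefore $C^1$ off a finite set.

The pair $(\theta_S,S)$ minimizes $\|\sigma^{-\kappa}\zeta-T^{-\kappa}\theta\|-\phi(\sigma)$ over $(\zeta,\sigma)$ subject to $q(\zeta)-b(\sigma)=0$. The subgradients of this objective at $(\theta_S,S)$ have the form

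$$\big(S^{-\kappa}v,\ -\kappa S^{-\kappa-1}\langle v,\theta_S\rangle-\phi'(S)\big),\qquad\|v\|\le1.$$

By (N3), one of them equals $S^{-\kappa}\big(\sum_j\nu_jg_j,\,-\langle\nu,b'(S)\rangle\big)$ with $g_j\in\partial q_j(\theta_S)$. Comparing components proves the claim. ∎

### Proof of Theorem 1

Fix a teacher as in Lemma 3. We have $T_t\to\infty$, and we consider only large $t$. By (2) and (N3),

$$\theta_{t+1}-\theta_t\in\mathcal N(\theta_{t+1}).\tag{3}$$

**Step 1: Polynomial growth.** Apply Lemma 4 with $\kappa=0$ and $\theta=\theta_t$. The function $y(S)=\|\theta_t\|+\phi(S)$ dominates $\|\theta_S\|$, so Lemma 3(b) gives $y'\le Ay/S$. Hence $y(S)\le\|\theta_t\|(S/T_t)^A$. In particular $\|\theta_t\|/T_t^A$ is nonincreasing, and

$$\bar\kappa:=\limsup_t\frac{\log\|\theta_t\|}{\log T_t}\in(0,\infty).$$

Take rationals $\mu'>\mu>\bar\kappa$. Since $T_{t+1}/T_t$ is bounded, $\|\theta_S\|\le C\|\theta_t\|\le S^\mu$ on $[T_t,T_{t+1}]$ for large $t$. We may therefore repeat the argument with $\mu'$ in place of $A$. As $\phi(T_{t+1})=\|\theta_{t+1}-\theta_t\|$, we obtain

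$$\|\theta_{t+1}-\theta_t\|\le\big((T_{t+1}/T_t)^{\mu'}-1\big)\|\theta_t\|.\tag{4}$$

**Step 2: Convergence at a given scale.** Fix a rational $\kappa>0$ and put $\xi_t=T_t^{-\kappa}\theta_t$. We show that if $\liminf_t\|\xi_t\|<B$ for some integer $B$, then $\xi_t$ converges.

Let $\tau_t=(T_{t+1}/T_t)^\kappa-1$. These numbers are bounded and comparable to $\log(T_{t+1}/T_t)$, so $\sum_t\tau_t=\infty$. The identity

$$\|(1+\tau)\zeta-\xi_t\|^2=\tau(1+\tau)\|\zeta\|^2+(1+\tau)\|\zeta-\xi_t\|^2-\tau\|\xi_t\|^2$$

turns (2) into

$$\xi_{t+1}\in\operatorname*{argmin}\Big\{E(\zeta)+\frac{\|\zeta-\xi_t\|^2}{2\tau_t}:\ \zeta\in T_{t+1}^{-\kappa}M_{T_{t+1}}\Big\}.\tag{5}$$

Use Lemma 3(c) and (d) with radius $B+2$ and a common exponent $a$. Suppose $\|\xi_t\|\le B+1$. In Lemma 4 we then have $\phi'(S)\le S^{-1-a}$ as long as $\phi\le1$. So for large $t$, the feasible set of (5) contains a point within distance

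$$\omega_t:=\int_{T_t}^{T_{t+1}}S^{-1-a}\,dS$$

of $\xi_t$. Note that $c\tau_tT_{t+1}^{-a}\le\omega_t\le\tau_t/\kappa$. Testing (5) with this point gives

$$E(\xi_{t+1})+\frac{\|\xi_{t+1}-\xi_t\|^2}{2\tau_t}\le E(\xi_t)+C_1\omega_t.$$

The $\omega_t$ are summable. Starting from a late index with $\|\xi_t\|<B$, induction keeps $\|\xi_t\|\le B+1$ forever, and $E(\xi_t)$ converges to some $E_\infty$. The sequence

$$H_t=E(\xi_t)-E_\infty+(C_1+1)T_t^{-a}/a$$

decreases strictly to zero, with

$$H_t-H_{t+1}\ge\frac{\|\xi_{t+1}-\xi_t\|^2}{2\tau_t}+\omega_t.\tag{6}$$

By (3), $\xi_{t+1}+(\xi_{t+1}-\xi_t)/\tau_t\in\mathcal N(\theta_{t+1})$. Therefore

$$\operatorname{dist}(\xi_{t+1},\mathcal N(\theta_{t+1}))\le\|\xi_{t+1}-\xi_t\|/\tau_t.\tag{7}$$

Combining (6), (7) and Lemma 3(d),

$$H_t-H_{t+1}\ge c\tau_t\big(\operatorname{dist}(E(\xi_{t+1}),V)^{2\vartheta}+T_{t+1}^{-a}\big).$$

Since $\sum_t\tau_t=\infty$, we must have $E_\infty\in V$. Since $2\vartheta\ge1$, it follows that for large $t$,

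$$H_t-H_{t+1}\ge c\tau_tH_{t+1}^{2\vartheta}.\tag{8}$$

We conclude by a finite-length argument in the manner of Attouch and Bolte (2009). If $H_{t+1}\ge H_t/2$, then (6) and (8) give $\|\xi_{t+1}-\xi_t\|\le C(H_t-H_{t+1})H_t^{-\vartheta}$. Otherwise (6) gives $\|\xi_{t+1}-\xi_t\|\le CH_t^{1/2}\le CH_t^{1-\vartheta}$. In both cases

$$\|\xi_{t+1}-\xi_t\|\le C\big(H_t^{1-\vartheta}-H_{t+1}^{1-\vartheta}\big).$$

So the sequence has finite length, and its limit $\xi$ satisfies $\|\xi_t-\xi\|\le CH_t^{1-\vartheta}$.

In the same two cases, (8) and the boundedness of $\tau_t$, respectively, give $1/H_{t+1}-1/H_t\ge c\tau_t$. Hence $H_t=O(1/\log T_t)$. If $\xi\neq0$, this proves part (1), and (7) with finite length proves part (2).

**Step 3: Some scale has a nonzero limit.** Suppose not. By Step 2, each ratio $\|\theta_t\|/T_t^{\kappa_j}$ tends to $0$ or to $\infty$; for $\kappa_j\le0$ it tends to $\infty$ directly. By Lemma 3(e), $\operatorname{res}(\theta_t)>1/2$ for all large $t$.

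All real multiples of the step (3) lie in $\mathcal N(\theta_{t+1})$. So the cosine of the angle between the step and $\theta_{t+1}$ is at most $\sqrt3/2$. Together with (4), this gives

$$\|\theta_{t+1}\|\le\|\theta_t\|+\tfrac{\sqrt3}2\|\theta_{t+1}-\theta_t\|\le\big(1+\tfrac{\sqrt3}2z_t\big)\|\theta_t\|,\qquad z_t=(T_{t+1}/T_t)^{\mu'}-1.$$

For $\mu'\le\bar\kappa+1$, the $z_t$ lie in a fixed bounded interval. On it, $\log(1+\frac{\sqrt3}2z)\le c_0\log(1+z)$ for some $c_0<1$ independent of $\mu'$. Summing over $t$ yields $\bar\kappa\le c_0\mu'$. Letting $\mu'\downarrow\bar\kappa$ contradicts $\bar\kappa>0$. ∎

### Proof of Corollary 1

Along a subsequence, choose $(\nu_t,v_t)\in\mathcal P(\theta_t)$ with $\|v_t-\theta_t\|=o(\|\theta_t\|)$. The sets $\partial q_j$ are homogeneous of degree $k-1$, so (CQ) gives $\|\nu_t\|\le C\|\theta_t\|^2/T_t$. Use Euler's identity, then $b(T)=Tb'(T)+O(1)$, then Lemma 3(c):

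$$\langle v_t,\theta_t\rangle=k\langle\nu_t,b(T_t)\rangle=k\kappa\langle v_t,\theta_t\rangle+o(\|\theta_t\|^2).$$

Thus $\kappa=1/k$ and $q(\xi)=\mathbf 1$. The pairs $(T_t^{1-2/k}\nu_t,T_t^{-1/k}v_t)\in\mathcal P(\xi_t)$ are bounded, and their second components tend to $\xi$. The Clarke subdifferential is locally bounded with closed graph, so $\xi\in\mathcal N(\xi)$.

For a binary ReLU network, rescaling $x_i$ by $c_i$ multiplies $q_i$ by $c_i$. So (CQ) holds for the rescaled data whenever $\Gamma$ is positive and continuous at $(1/c_i)_i$. By Lemma 2 and (S1), this is so for almost every $c$.

For independent inputs, choose $\tilde x_i$ with $\langle\tilde x_i,x_j\rangle=\delta_{ij}$. Let $\theta^{(i)}$ have first layer $W_1x_i\tilde x_i^\top$ and all other layers zero. Then $q_j(\theta+s\theta^{(i)})=(1+s\delta_{ij})q_j(\theta)$ for $s>-1$. Differentiating at points of differentiability, and then taking limits and convex combinations, gives

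$$\langle g,\theta^{(i)}\rangle=\delta_{ij}q_j(\theta)\qquad\text{for all }g\in\partial q_j(\theta).\tag{9}$$

Hence $|\nu_iq_i(\theta)|\le C\|\theta\|\|v\|$ for all $(\nu,v)\in\mathcal P(\theta)$, which implies (CQ). ∎

### Proof of Theorem 2

Since $\log(1/\mathcal L(\theta_t))=T_t+O(1)$, we have $T_t\to\infty$ and $T_{t+1}/T_t\to1+\alpha$. Put $\rho=(1+\alpha)^{-1/k}$.

Fix a feasible point $\xi^\circ$ of (U), of some width $m_0$, with $\|\xi^\circ\|^{-k}\ge(1-\epsilon/2)\gamma_\star$. By Condition 1 there are networks with margin vectors $\pm e_j$. Rescaling these and placing them in parallel realizes every $z\in\mathbb R^N$ with a fixed width $m_1$ and norm at most $C\|z\|^{1/k}$. Here and below, $C$ does not depend on $m$ or on the teacher.

In each hidden layer of $\theta_t$, pick the $m_0+m_1$ neurons with the smallest sum of squared incoming and outgoing weights, and set those weights to zero. With $\delta=\sqrt{2(m_0+m_1)/m}$, the resulting $\tilde\theta$ satisfies

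$$\|\tilde\theta-\theta_t\|\le\delta\|\theta_t\|,\qquad\|q(\tilde\theta)-q(\theta_t)\|\le C\delta\|\theta_t\|^k.$$

The second bound follows by changing one layer at a time, since each layer has operator norm at most $\|\theta_t\|$.

In the freed neurons, place $(T_{t+1}-T_t)^{1/k}\xi^\circ$ in parallel with a network realizing

$$z=b(T_{t+1})-q(\tilde\theta)-(T_{t+1}-T_t)\mathbf 1,\qquad\|z\|\le C\delta\|\theta_t\|^k+o(1).$$

The result lies in $M_{T_{t+1}}$. For $\delta\le1$, (2) therefore gives

$$\|\theta_{t+1}\|\le(1+C\delta^{1/k})\|\theta_t\|+(T_{t+1}-T_t)^{1/k}\|\xi^\circ\|+o(1).$$

Divide by $T_{t+1}^{1/k}$. When $\rho(1+C\delta^{1/k})<1$, the resulting recursion is eventually a contraction, and

$$\limsup_t\frac{\|\theta_t\|}{T_t^{1/k}}\le\frac{(1-\rho^k)^{1/k}\|\xi^\circ\|}{1-\rho(1+C\delta^{1/k})}.$$

Finally, $\min_jq_j(\theta_t)=T_t+O(1)$ and $(1-\rho)^k/(1-\rho^k)=((1+\alpha)^{1/k}-1)^k/\alpha$. Taking $m$ large proves the theorem. ∎

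### Proof of Proposition 1

Take unit inputs with $\langle x_i,x_j\rangle=-1/(2n)$ for $i\ne j$, and any labels. The Gram matrix has eigenvalues at least $1/2$, so some $w$ with $\|w\|\le\sqrt{2n}$ satisfies $\langle w,x_i\rangle=y_i$ for all $i$. Two ReLU neurons represent any linear function $\langle w,\cdot\rangle$ with squared norm $4\|w\|$. Hence Condition 1 holds and $\gamma_\star\ge1/(4\sqrt{2n})$.

Split the neurons into nonempty groups $G_1,\dots,G_n$. Let $\theta(z)$ give each $j\in G_i$ the input weight $w_j=\sqrt{z/|G_i|}\,x_i$ and the output weight $a_j=y_i\sqrt{z/|G_i|}$. Then $q(\theta(z))=z\mathbf 1$ and $\|\theta(z)\|^2=2nz$, so $\gamma(\theta(z))=1/(2n)\le3\gamma_\star/\sqrt n$.

On an open cone $\mathcal U$ around this ray, the neurons of $G_i$ are active only on $x_i$. There $q_i=y_i\sum_{j\in G_i}a_j\langle w_j,x_i\rangle$, so $\sum_iq_i(\theta)\le\|\theta\|^2/2$. Also $\sum_i\nabla q_i(\theta(z))=\theta(z)$, so gradient descent stays on the ray.

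A least-squares step from $\theta(z)$ with $\eta=1/\ell(z)$ has minimizer set $\{q=z^+\mathbf 1\}$, where

$$0<z^+-z=2\eta|\ell'(z^+)|\le2|\ell'(z)|/\ell(z)\le2.$$

The minimizer $\theta(z^+)$ is within $\|\theta(z)\|/z$ of $\theta(z)$. For large $z$, every nearest minimizer therefore lies in $\mathcal U$, and so has norm at least $\|\theta(z^+)\|$. By the equality case of the triangle inequality, it equals $\theta(z^+)$.

Take $\theta_0=\theta(z)$ with $z$ large. The last claim follows from Theorem 2, since $(\sqrt2-1)^2>1/6$. ∎

## C Proofs in Section 4

Let $\mathcal G(\xi,\delta)$ be the convex hull of all $\pm g$ with $g\in\partial q_i(\zeta)$, $i\le n$ and $\|\zeta-\xi\|\le\delta$. This set is compact and depends upper semicontinuously on $(\xi,\delta)$.

**Lemma 5.** *Given $B,\Lambda>0$, there are $a,C,\delta_0>0$ and a continuous $\varphi\ge0$, with $\varphi(z)-z$ nondecreasing, such that the following holds. Let $s_1-s_0\le1$ and $0<\delta\le\delta_0$. If a Lipschitz curve on $[s_0,s_1]$ satisfies*

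$$\|\xi\|\le B,\qquad\|q(\xi)-\mathbf 1\|\le\delta,\qquad\dot\xi\in-\xi+\Lambda\mathcal G(\xi,\delta)\ \text{ a.e.},\tag{10}$$

*then*

$$\|\xi(s_1)-\xi(s_0)\|\le\varphi(E(\xi(s_0)))-\varphi(E(\xi(s_1)))+C\delta^a.$$

*Proof.* Let $X=\{y:q(y)=\mathbf 1,\ \|y\|\le B\}$. If $X$ is empty, there is no such curve for small $\delta$. Otherwise stratify $X$ as in (N2), and let $P_y$ be the orthogonal projection onto the tangent space of the stratum through $y$. Let $X_j$ be the union of the strata of dimension at most $j$, which is compact. Distances to the empty set, including $X_{-1}$, are taken to be $1$. Curves satisfying (10) have a common Lipschitz constant $L$.

**The potential.** Apply Lemma 1 with $Y_T=X$ and $u(y)=\|P_yy\|$, and let $T\to\infty$. This gives $\operatorname{dist}(E(y),V)^\vartheta\le C_0u(y)$. Define $\varphi$ and $\varphi_\epsilon$, both vanishing at zero, by

$$\varphi'=1+C_0\operatorname{dist}(\cdot,V)^{-\vartheta},\qquad\varphi_\epsilon'=\min\{\varphi',1/\epsilon\}.$$

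For small $\epsilon$ we have $|\varphi-\varphi_\epsilon|\le C\epsilon^{(1-\vartheta)/\vartheta}$. Treating $u\le\epsilon$ and $u>\epsilon$ separately, we also have

$$\varphi_\epsilon'(E(y))\,u(y)^2\ge u(y)-\epsilon.\tag{11}$$

**Tubes.** There is $Q\ge2$ with the following property for all small $\rho$. If $\operatorname{dist}(x,X_{j-1})\ge\rho$ and $\operatorname{dist}(x,X_j)\le\rho^Q$, then the nearest-point map $\pi_j$ onto $X_j$ is single-valued and $C^1$ near $x$. Moreover, with $y=\pi_j(x)$,

$$\|D\pi_j(x)-P_y\|\le\rho,\qquad\|P_yg\|\le\rho\quad\text{for all }g\in\mathcal G(x,\rho^Q).\tag{12}$$

Indeed, for fixed $\rho$ this holds with some radius in $(0,1]$ in place of $\rho^Q$, by compactness, the tubular neighborhood theorem, (N2) and upper semicontinuity. The supremum of the valid radii is a positive semialgebraic function of $\rho$, so by (S2) it exceeds a power of $\rho$.

**A partition of time.** Put $\rho_{-1}=\epsilon^2$, $R_j=\rho_{j-1}^Q$ and $\rho_j=\rho_{j-1}R_j$ for $0\le j\le d$. Take $\epsilon=\delta^{a_0}$. By (S4), we can fix $a_0>0$ and $\delta_0$ so small that $\delta\le\rho_d$ and $\operatorname{dist}(\xi(s),X)\le\rho_d$ for all $s$.

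We process $j=0,\dots,d$ in turn, starting from the single interval $[s_0,s_1]$. At stage $j$, the remaining intervals satisfy $\operatorname{dist}(\xi,X_{j-1})\ge\rho_{j-1}$. Cut them into as few pieces of length at most $R_j/(2L)$ as possible. From each piece remove the interval between the first and last times, if any, at which $\operatorname{dist}(\xi,X_j)\le\rho_j$, and call it an interval of *type $j$*. The closures of the leftover parts satisfy $\operatorname{dist}(\xi,X_j)\ge\rho_j$ and pass to the next stage. Nothing is left after stage $d$.

Each piece leaves at most two parts, so by induction stage $j$ has at most $C/R_j$ pieces. On an interval of type $j$, the curve is within $R_j$ of $X_j$ throughout, and within $\rho_j$ at both endpoints.

**Summation.** On an interval of type $j$, put $y(s)=\pi_j(\xi(s))$. By (10) and (12), $\dot y=-P_yy+O(\epsilon^2)$. Then (11) gives

$$\|\dot y\|+\frac d{ds}\varphi_\epsilon(E(y))\le C\epsilon.$$

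Integrate over the interval. Replacing $y$ by $\xi$ at its endpoints costs at most $C\rho_j/\epsilon$. Over all intervals these costs add up to at most $C\sum_j\rho_j/(R_j\epsilon)\le C\epsilon$. The values of $\varphi_\epsilon$ telescope, and replacing $\varphi_\epsilon$ by $\varphi$ completes the proof. ∎

### Proof of Theorem 3

Let $h=\log(1+2\eta)$, so that $T_t=th$. Constants may depend on the network, the data and the teacher, but not on $t$ or $h$. In the binary case $b_i'=1+e^{-b_i}$. Since $b_i(0)>0$, we have $1\le b_i'\le2$ and $b_i(T)\ge c(1+T)$.

**Step 1: The inner flow.** Suppose $q(\theta_t)=b(T_t)$, and write $b_i=b_i(T_{t+1})$. Up to a positive factor and an additive constant, the objective in (1) is

$$\Psi(\theta)=e^{T_{t+1}}\sum_i\big[\ell(q_i)-\ell(b_i)-\ell'(b_i)(q_i-b_i)\big].$$

After rescaling time, the flow satisfies $(\nu,\dot\theta)\in\mathcal P(\theta)$ with $\nu_i=e^{T_{t+1}}(\ell'(b_i)-\ell'(q_i))$. By (N1), $\dot\Psi=-\|\dot\theta\|^2$.

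For $|z-b_i|\le1$, the quantity $e^{T_{t+1}}\ell''(z)$ lies between two positive constants. So for small $h$ we have $\Psi\le\Psi(\theta_t)\le Ch^2$ along the flow. By convexity of $\ell$, it follows that $|q_i-b_i|\le Ch$. Consequently $q_i\ge c(1+T_t)$, and $\sqrt\Psi$ is comparable to $\|\nu\|_1$.

By (9), $\|\nu\|_1\le C\|\theta\|\|\dot\theta\|/(1+T_t)$. While $\Psi>0$, the function $\sqrt\Psi$ therefore decreases at the rate

$$\frac{\|\dot\theta\|^2}{2\sqrt\Psi}\ge c(1+T_t)\frac{\|\dot\theta\|}{\|\theta\|}.$$

Integrating shows that the flow stays bounded, exists for all time, and satisfies

$$\int\|\dot\theta\|\le\frac{Ch\|\theta_t\|}{1+T_t},\qquad\int\|\nu\|_1\le\frac{Ch\|\theta_t\|^2}{(1+T_t)^2}.\tag{13}$$

Thus the flow converges and $\Psi\to0$. By induction $q(\theta_t)=b(T_t)$ for all $t$, which proves part (1). Moreover,

$$\theta_{t+1}-\theta_t\in\frac{Ch\|\theta_t\|^2}{(1+T_t)^2}\ \mathcal G\Big(\theta_t,\frac{Ch\|\theta_t\|}{1+T_t}\Big).\tag{14}$$

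**Step 2: The initial phase.** We claim that there is $B$ with the following property. For every $T_*\ge1$ and all sufficiently small $h$, every run has $\|\theta_{t_*}\|\le BT_{t_*}^{1/k}$ at $t_*=\lceil T_*/h\rceil$. The constant $B$ must not depend on $T_*$.

Interpolate the iterates linearly in $T$. By (13), these curves are uniformly bounded and uniformly Lipschitz on $[0,T_*+1]$. Let $\theta(\cdot)$ be a uniform limit of runs with $h\to0$. Then $q(\theta(T))=b(T)$.

A differential inclusion with an upper semicontinuous, compact convex right-hand side is preserved under such limits (Aubin and Cellina, 1984, Theorem 1.4.1). So (14) shows that, for almost every $T$, the derivative $\theta'(T)$ lies in the span of $\bigcup_i\partial q_i(\theta(T))$. Consider

$$z=\frac{\theta}{k(1+T)}+\sum_i\Big(\frac{b_i'(T)}{b_i(T)}-\frac1{1+T}\Big)\theta^{(i)}.$$

By Euler's identity, (9) and (N1), $\langle g,z\rangle=b_i'(T)=\langle g,\theta'\rangle$ for all $g\in\partial q_i(\theta)$. Hence $\theta'$ is the orthogonal projection of $z$ onto that span, and

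$$\|\theta'\|\le\|z\|\le\Big(\frac1{k(1+T)}+\frac C{(1+T)^2}\Big)\|\theta\|.$$

Therefore $\|\theta(T)\|\le B_0(1+T)^{1/k}$, with $B_0$ independent of $T_*$. By the Arzelà–Ascoli theorem, the claim holds with $B=2B_0+1$.

**Step 3: The late phase.** For $t\ge t_*$, interpolate $\theta_t$ linearly in $r=T^{1/k}$, and set $\xi(s)=e^{-s}\theta(e^s)$. Between consecutive nodes $r_t=T_t^{1/k}$,

$$\dot\xi=-\xi+\frac{\theta_{t+1}-\theta_t}{r_{t+1}-r_t},\qquad r_{t+1}-r_t\ge\frac{c\,h\,r_t}{T_t}.$$

We have $\mathcal G(r\xi,r\delta)=r^{k-1}\mathcal G(\xi,\delta)$ and $b(T)/T=\mathbf 1+O(1/T)$. By (13) and (14), until $\|\xi\|$ first reaches $B+1$, the curve satisfies (10) with radius $B+1$ and $\delta=Ce^{-ks}$. The constants $C$ and $\Lambda$ do not depend on $h$ or $T_*$.

For large $T_*$, summing Lemma 5 over unit intervals gives, for $s\le s'$ in this range,

$$\|\xi(s')-\xi(s)\|\le\varphi(E(\xi(s)))-\varphi(E(\xi(s')))+Ce^{-aks}.\tag{15}$$

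Since $\varphi(z)-z$ is nondecreasing, $E(\xi(s'))\le B^2/2+CT_*^{-a}$. Fix $T_*$ so large that this is less than $(B+1)^2/2$, and then choose $\bar\eta$ by Steps 1 and 2. The curve never reaches norm $B+1$, so (15) holds for all later times.

Inequality (15) shows first that the bounded function $\varphi(E(\xi(s)))$ converges, and then that $\xi(s)$ is Cauchy. Its limit $\xi$ satisfies $q(\xi)=\mathbf 1$. Integrate the inclusion in (10) over $[s,s+1]$ and let $s\to\infty$. Upper semicontinuity gives $\xi\in\Lambda\mathcal G(\xi,0)$. Each $\partial q_i(\xi)$ is convex, so this is the representation in part (2). ∎
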